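# The Mass-Action MAPK Cascade Admits Bistability, Oscillations and Horseshoes for All Rate Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual phosphorylation is the main building block of the MAPK signaling cascade. In isolation it has a large region of monostationarity, consisting of the rate constants for which no choice of total amounts produces a second steady state. We show that none of this region survives in the cascade. For every choice of the 30 positive rate constants in the mass-action model of Huang and Ferrell, there are total amounts with two stable steady states, total amounts with a stable limit cycle, and total amounts with a Smale horseshoe. These amounts depend on the rate constants and are widely separated in size. We also determine the region of monostationarity for all linear cascades of sequential distributive phosphorylation cycles with distinct phosphatases. It is empty exactly when some layer other than the last has at least two sites. Otherwise, it is described by explicit univariate inequalities.

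## 1 Introduction

The mass-action model of a signaling network has two kinds of parameters. The *rate constants* are fixed by the chemistry of the proteins, whereas the *total amounts* of the proteins are regulated by the cell. It is therefore natural to ask which behaviors a cell can reach with given rate constants. Rate constants for which the positive steady state is unique, whatever the total amounts, form the *region of monostationarity*. In this region the network cannot act as a bistable switch.

The best studied case is dual phosphorylation. Conradi and Mincheva [4] gave sufficient conditions for and against multistationarity. Feliu, Kaihnsa, de Wolff and Yürük [6] parametrized the boundary of the region of monostationarity and certified parts of it by circuit polynomials, and they treated $n$ sites in [7]. Cai, Himmelmann and Ostermann [3] classified the pure circuit covers and obtained further certificates. Together, these prove monostationarity for about 98.5% of their samples from the range left open in [4].

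A main reason to study this network is that it occurs twice in the mitogen-activated protein kinase (MAPK) cascade of Huang and Ferrell [13], shown in Figure 1. Simulations of the cascade found bistability and oscillations [18], identified sequestration between layers as a source of feedback [16, 20], and suggested chaos [21]. Hell and Rendall [11, 12] proved bistability and the existence of periodic solutions for suitably chosen rate constants, without deciding the stability of the periodic solutions.

Results for all rate constants are known when every layer has a single site. Such cascades are always monostationary if their phosphatases are distinct [8]. Kaihnsa and Wang [2] recently proved that they always enable multistationarity if a phosphatase is shared. Their theorem is the closest predecessor of ours. It does not cover the MAPK cascade, and it concerns only the number of steady states.

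$$A_0\ \underset{F_1}{\overset{E}{\rightleftarrows}}\ A_1,\qquad B_0\ \underset{F_2}{\overset{A_1}{\rightleftarrows}}\ B_1\ \underset{F_2}{\overset{A_1}{\rightleftarrows}}\ B_2,\qquad C_0\ \underset{F_3}{\overset{B_2}{\rightleftarrows}}\ C_1\ \underset{F_3}{\overset{B_2}{\rightleftarrows}}\ C_2$$

**Figure 1.** The MAPK cascade. Each arrow is an enzymatic reaction of the form (1), labeled by its enzyme. There are 22 species, 30 rate constants and 7 total amounts.

In this article, we prove that the region of monostationarity of the MAPK cascade is empty. Moreover, *every* vector of positive rate constants admits bistability, stable oscillations and a horseshoe, each on a nonempty open set of total amounts.

Our starting point is a feature of the certificates in [3, Thm. 3.2]. Each compares a quantity that grows linearly in the Michaelis–Menten constant $K_4$ with a sum of circuit numbers of order at most $K_4^{2/3}$. All of them therefore fail for large $K_4$, where multistationarity does occur [6, §4.1]. This constant describes how the fully phosphorylated substrate binds the phosphatase. In a cascade, the next layer also binds this substrate and hides it from the phosphatase. This has the effect of enlarging $K_4$, by a factor that is controlled by a total amount. As the factor grows, the layer reduces to a single equation from which its rate constants can be scaled out.

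We introduce cascades in Section 2.1, collect tools from dynamical systems in Section 2.2, and recall the criterion for a single layer in Section 2.3. In Section 3.1 we derive the reduced system, and in Section 3.2 we pass to longer cascades. Section 3.3 constructs a horseshoe in a quadratic system. These results combine to give the main result, Theorem 3.5, in Section 3.4. In Section 3.5 we determine the region of monostationarity of the remaining cascades.

## 2 Preliminaries

### 2.1 Phosphorylation Cascades

A *layer* with $n\ge1$ sites consists of the reactions

$$S_{j-1}+E\ \underset{d_j}{\overset{a_j}{\rightleftharpoons}}\ P_j\ \xrightarrow{k_j}\ S_j+E,\qquad S_j+F\ \underset{\tilde d_j}{\overset{\tilde a_j}{\rightleftharpoons}}\ Q_j\ \xrightarrow{\tilde k_j}\ S_{j-1}+F\qquad(1\le j\le n).\tag{1}$$

A *cascade of type* $(n_1,\dots,n_L)$ has $L$ layers, where layer $i$ has $n_i$ sites. The species $S_{n_i}$ of layer $i$ is the kinase $E$ of layer $i+1$, and no other species are shared. The MAPK cascade has type $(1,2,2)$.

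We write $\kappa$ for the vector of all rate constants, which are positive, and use lowercase letters for concentrations. We omit the index of the layer when it is clear. Put

$$M_j=\frac{d_j+k_j}{a_j},\quad \tilde M_j=\frac{\tilde d_j+\tilde k_j}{\tilde a_j},\quad \phi_j=\frac{k_j}{M_j},\quad \tilde\phi_j=\frac{\tilde k_j}{\tilde M_j},\quad T_j=\prod_{i=1}^j\frac{\phi_i}{\tilde\phi_i},\quad T_0=1.$$

Let $p_\Sigma=p_1+\dots+p_n$. The *pool* of $S_j$ is $\bar s_j=s_j+p_{j+1}+q_j$. Here $q_0=0$, and $p_{n+1}$ means the quantity $p_\Sigma$ of the next layer, or $0$ in the last layer. Mass-action kinetics gives in each layer

$$\dot p_j=a_j(es_{j-1}-M_jp_j),\qquad \dot q_j=\tilde a_j(fs_j-\tilde M_jq_j),\qquad \dot{\bar s}_j=J_j-J_{j+1},\tag{2}$$

where $J_j=k_jp_j-\tilde k_jq_j$ and $J_0=J_{n+1}=0$.

The conserved total amounts are $E_{tot}=e+p_\Sigma$ for the first layer, together with $F_{tot}=f+\sum q_j$ and $S_{tot}=\sum\bar s_j$ for every layer. A *class* is the set of positive concentration vectors with given total amounts. The variables in (2), subject to $\sum\bar s_j=S_{tot}$, are coordinates on a class. Stability always refers to the dynamics within a class.

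We say that $\kappa$ *enables multistationarity* if some class contains two steady states. All other $\kappa$ form the *region of monostationarity*. The positive steady states are the solutions of

$$p_j=\frac{es_{j-1}}{M_j},\qquad q_j=\frac{fs_j}{\tilde M_j},\qquad s_j=T_j\Big(\frac ef\Big)^js_0\qquad\text{in every layer.}\tag{3}$$

### 2.2 Hyperbolic Sets

By a *hyperbolic set* of a flow we mean either a finite set of hyperbolic equilibria, or a compact uniformly hyperbolic invariant set without equilibria. We need three kinds:

- A *pair of sinks* consists of two equilibria with Hurwitz Jacobians. A matrix is *Hurwitz* if all its eigenvalues have negative real part.
- A *stable limit cycle* is an attracting hyperbolic periodic orbit.
- A *horseshoe* is a hyperbolic set that is orbit equivalent to the suspension of a transitive subshift of finite type with positive entropy. It contains infinitely many periodic orbits.

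A *copy* of a hyperbolic set is a hyperbolic set of another system that is orbit equivalent to it and has the same unstable dimensions. Each of the three kinds is preserved under taking copies. The next lemma collects standard ways to produce copies.

**Lemma 2.1.** *Let $\Lambda$ be a hyperbolic set of a smooth system $\dot v=G(v)$.*

*(i) Every vector field sufficiently $C^1$-close to $G$ near $\Lambda$ has a copy of $\Lambda$. The copy tends to $\Lambda$ as the perturbation tends to zero.*

*(ii) Append a smooth equation $\dot y=C(v)y+c(v)$ whose linear part is uniformly exponentially stable along the orbits in $\Lambda$. Then the solutions over $\Lambda$ that are bounded for all times form a copy of $\Lambda$.*

*(iii) Let $\nu=\varepsilon^n$ and consider*
$$\dot v=\nu G_1,\qquad \dot y=G_2,\qquad \nu\dot z=G_3,$$
*with $G_1,G_2,G_3$ smooth in $(v,y,z,\varepsilon)$. Assume the following at $\varepsilon=0$, for $v$ near $\Lambda$. The equation $G_3=0$ has a smooth solution $z(v,y)$ at which $\partial_zG_3$ is Hurwitz. After substituting it, $G_2=0$ has a smooth solution $y(v)$ at which the Jacobian in $y$ is Hurwitz. After substituting both, $G_1=G$. Then for small $\varepsilon>0$ there is a copy of $\Lambda$, which tends to the graph of these solutions over $\Lambda$.*

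*Proof.* Part (i) is the structural stability of hyperbolic sets [9, Ch. 5], or the implicit function theorem in the case of equilibria.

In (ii), variation of constants gives a unique bounded solution over each orbit. These solutions form the graph of a continuous function on $\Lambda$. The variational equation along the graph is block triangular, and its new diagonal block is uniformly contracting. The graph is therefore hyperbolic, with unchanged unstable dimensions.

For (iii) we use Fenichel's theorem [5]. It states that a compact graph of equilibria whose transverse eigenvalues have negative real parts persists under small perturbations as a locally invariant, normally contracting graph. For any given finite $r$, this graph is $C^r$ jointly in the base variables and the perturbation parameter. Apply the theorem first in the time $t/\nu$, to express $z$ through $(v,y,\varepsilon)$. Apply it again on this graph in the time $t$, to express $y$ through $(v,\varepsilon)$. In the time $\nu t$, the remaining vector field is $G+O(\varepsilon)$ in the $C^1$ norm, so (i) applies. As in (ii), the normal directions only enlarge the stable bundle. ∎

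We also use Katok's theorem [14], see [15, Thm. S.5.9]. Combined with the variational principle, it says the following. If a $C^2$ diffeomorphism of a closed surface has a compact invariant set of positive topological entropy, then every neighborhood of that set contains a hyperbolic set conjugate to a transitive subshift of finite type with positive entropy.

### 2.3 Monostationarity of a Single Layer

We recall the criterion of [7, §3] in a form that suits cascades. Consider one layer, and put $u=e/f$ and $S=\sum s_j$. Define

$$\alpha(u)=\frac{\sum_{j=1}^nT_{j-1}u^{j-1}/M_j}{\sum_{j=0}^nT_ju^j},\qquad \beta(u)=\frac{\sum_{j=1}^nT_ju^{j}/\tilde M_j}{\sum_{j=0}^nT_ju^j},$$

$$A=(u\alpha)',\qquad B=-u^2(\beta/u)',\qquad W=A\beta+B\alpha-\alpha\beta=\beta^2(u\alpha/\beta)'.$$

By (3), the positive steady states are parametrized by $(e,f,S)\in\mathbb R^3_{>0}$. Their total amounts $(E_{tot},F_{tot},S_{tot})$ are

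$$\Phi(e,f,S)=\big(e(1+S\alpha),\ f(1+S\beta),\ S(1+e\alpha+f\beta)\big).$$

The first two rows of the Jacobian of $\Phi$ are

$$\big(1+SA,\ Su(\alpha-A),\ e\alpha\big)\qquad\text{and}\qquad\big(S(\beta-B)/u,\ 1+SB,\ f\beta\big).$$

The third row is their sum plus $(-1,-1,1)$. Let $D$ be the determinant, and let $D^\circ$ be the minor obtained by deleting the first row and column. Expanding gives

$$\begin{aligned}D&=1+e\alpha+f\beta+S(A+B)+S(S+e+f)W,\\ D^\circ&=1+e\alpha+f\beta+S(B+eW).\end{aligned}\tag{4}$$

**Lemma 2.2** (cf. [7]). *The rate constants of a single layer lie in the region of monostationarity if and only if*

$$W(u)\ge0\quad\text{and}\quad A(u)+B(u)+2\sqrt{W(u)}\ge0\qquad\text{for all }u>0.\tag{C1}$$

*If (C1) holds, then $D>0$ and $\Phi$ is a diffeomorphism of $\mathbb R^3_{>0}$. Otherwise, $D$ takes a negative value.*

*Proof.* Condition (C1) says that $1+S(A+B)+S^2W\ge0$ for all $u,S>0$. If it holds, then $D>0$. Since $\alpha$ and $\beta$ are positive and bounded, $\Phi$ is a proper map of $\mathbb R^3_{>0}$ to itself. It is thus a covering map, and hence a diffeomorphism.

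If (C1) fails, then $D<0$ for suitable $u,S$ and small $e,f$, while $D>0$ for small $S$. An injective continuous map from a connected open subset of $\mathbb R^3$ to $\mathbb R^3$ has constant local degree. Hence $\Phi$ is not injective. ∎

## 3 Results

Throughout this section the rate constants are arbitrary and fixed. Only total amounts are chosen or rescaled.

### 3.1 A Reduced System for a Loaded Layer

We consider a *middle* layer with $n\ge2$ sites, followed by a *lower* layer with $N\ge1$ sites. It may be preceded by an *upper* layer with $m\ge1$ sites. The middle layer will reduce to

$$x'=\frac{\sigma-x}{\ell}-\rho^n g(x),\qquad g(x)=\frac{x}{(1+x)^n}.\tag{5}$$

Up to scaling, $x$ is its free unphosphorylated substrate, $\sigma$ its total substrate and $\rho$ its total kinase. The variable $\ell$ is the *load*, which measures how strongly the lower layer binds the fully phosphorylated form. The load is either a constant or satisfies

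$$\ell'=\mu(x-x_0).\tag{6}$$

Without an upper layer, $\rho$ is a constant. With an upper layer, it satisfies

$$r_j'=I_j-I_{j+1}\quad(0\le j<m),\qquad \rho'=I_m,\qquad \rho+\sum_{j<m}r_j=R.\tag{7}$$

Here $I_0=0$ and $I_j=\phi_j\mathcal Er_{j-1}-\tilde\phi_j\mathcal Fr_j$, with the constants of the upper layer and with $r_m:=\rho/(1+x)$. Altogether this defines four *reduced systems*.

**Proposition 3.1.** *Choose one of the reduced systems, with $x_0<\sigma$ and with arbitrary positive values of $\sigma,\mu,\mathcal E,\mathcal F,R$ and of those of $\rho,\ell$ that are constant. Let $\Lambda$ be a hyperbolic set of this system on which $0<x<\sigma$ and $\ell,\rho,r_j>0$. Then the cascade of type $(n,N)$, respectively $(m,n,N)$, has a copy of $\Lambda$ in some class.*

*Proof.* We speak of case (a) if $\ell$ is constant and of case (b) if it satisfies (6).

*Step 1: Scaling.* Let $\nu=\varepsilon^n$. Write each concentration as the factor in the following table times a new variable, for which we keep the same name.

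| layer | $e$ | $f$ | $s_j$ | $p_j,\ q_j$ |
|---|---|---|---|---|
| upper | $\nu$ | $\nu$ | $\varepsilon$ | $\varepsilon\nu$ |
| middle | $\varepsilon$ | $1$ | $\varepsilon^j$ | $\varepsilon^j$ |
| lower, case (a) | $\nu$ | $1$ | $\nu^{j-1}$ | $\nu^{j-1}$ |
| lower, case (b) | $\nu$ | $\nu$ | $\nu^{-1}$ | $1$ |

The factors agree on the species shared by two layers. Each pool $\bar s_j$ is scaled like $s_j$, with one exception: the pool $w:=\bar s_n$ of the middle layer is not scaled.

In the upper layer, $E_{tot}$ and $F_{tot}$ receive the factor $\nu$ and $S_{tot}$ the factor $\varepsilon$. In the lower layer, $S_{tot}$ receives the factor $\nu^{-1}$. The other three total amounts are not scaled. We write $\rho$ for the scaled pool $\bar s_m$ of the upper layer. If there is no upper layer, we take $E_{tot}=\varepsilon\rho$. All scaled total amounts are independent of $\varepsilon$.

The equations for $p_j$ and $q_j$ in (2) keep their form. The pools satisfy

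$$\begin{aligned}\dot{\bar s}_j&=\nu(J_j-J_{j+1})&&\text{in the upper layer, and in the lower layer in case (b)},\\ \dot w&=\nu J_n&&\text{in the middle layer},\\ \dot{\bar s}_j&=J_j+O(\varepsilon)&&\text{in the middle layer for }0<j<n,\\ \dot{\bar s}_j&=J_j+O(\varepsilon)&&\text{in the lower layer in case (a), for }j>0.\end{aligned}$$

The remaining pools $\bar s_0$ are eliminated by conservation. In the lower layer we replace the coordinate $p_1$ by $e$, using

$$w=\nu\,(e+q_n^{\rm mid})+p_\Sigma .$$

Here $p_\Sigma=\sum\nu^{j-1}p_j$ in case (a) and $p_\Sigma=\sum p_j$ in case (b). In case (b) we also replace $q_1$ by $f$, using $F_{tot}=\nu f+\sum q_j$. Differentiating these relations gives

$$\nu\dot e=-\dot p_\Sigma+O(\nu)\qquad\text{and, in case (b),}\qquad\nu\dot f=-\sum\dot q_j.$$

All scaled concentrations are polynomials in the coordinates and $\varepsilon$. The system therefore has the form in Lemma 2.1(iii). The vector $v$ consists of the pools in the first two lines above. The vector $z$ is $e$ in case (a) and $(e,f)$ in case (b), taken in the lower layer. All other coordinates make up $y$. We now verify the hypotheses at $\varepsilon=0$.

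*Step 2: The lower layer in case (a).* We have $p_1=w$, $s_0=S_{tot}$, $f=F_{tot}-q_1$, and $s_j=\bar s_j-q_j$ for $j\ge1$. The right-hand side for $e$ is $-a_1(es_0-M_1w)$. It has the stable zero $e=w/\ell$, where $\ell:=S_{tot}/M_1$ can be given any positive value.

Choose $F_{tot}$ larger than $k_1/\tilde k_1$ times the total substrate of the middle layer. Then the $y$-equations of this layer have a positive equilibrium, given by $q_1=k_1w/\tilde k_1$ and (3). In the order $(\bar s_1,q_1),p_2,(\bar s_2,q_2),\dots$, their Jacobian is block triangular. Its diagonal blocks are $-a_jM_j$ and

$$\begin{pmatrix}0&-\tilde k_j\\ \tilde a_jf&-\tilde a_j(f+\tilde M_j+\vartheta_j)\end{pmatrix},\tag{8}$$

where $\vartheta_1=s_1$ and $\vartheta_j=0$ otherwise. The matrix (8) has negative trace and positive determinant, so all blocks are Hurwitz.

*Step 3: The lower layer in case (b).* We have $s_j=\bar s_j=:c_j$, $\sum p_j=w$ and $\sum q_j=F_{tot}$. The right-hand sides for $e$ and $f$ are

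$$-\sum_j a_j(ec_{j-1}-M_jp_j)\qquad\text{and}\qquad-\sum_j\tilde a_j(fc_j-\tilde M_jq_j).$$

For positive $c_j$, their Jacobian in $(e,f)$ is diagonal with negative entries. Eliminating $e$ gives

$$\dot p_j=\frac{a_jc_{j-1}}{\sum_ia_ic_{i-1}}\sum_ia_iM_ip_i-a_jM_jp_j .$$

This is the master equation of an irreducible Markov chain, so its restriction to $\sum p_j=w$ is Hurwitz. The same holds for the $q_j$. At the equilibrium, the first two equations of (3) hold with

$$e=\frac w\ell,\qquad f=\frac{F_{tot}}{\tilde\ell},\qquad \ell:=\sum_{j=1}^N\frac{c_{j-1}}{M_j},\qquad\tilde\ell:=\sum_{j=1}^N\frac{c_j}{\tilde M_j}.\tag{9}$$

*Step 4: The middle and upper layers.* In the middle layer we have $e=\rho-p_1$, $f=F_{tot}$, $s_0=S_{tot}-w$, and $s_j=\bar s_j-q_j$ for $0<j<n$. The concentration $s_n$ is the free kinase of the lower layer. Order the variables as

$$p_1,\ (\bar s_1,q_1),\ p_2,\ \dots,\ (\bar s_{n-1},q_{n-1}),\ p_n,\ q_n.$$

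The Jacobian is then block triangular. Its diagonal blocks are negative scalars and matrices (8) with $\vartheta_j=0$. Put $x=s_0/M_1$ and $\sigma=S_{tot}/M_1$, so that $w=M_1(\sigma-x)$. At the equilibrium,

$$e=\frac{\rho}{1+x},\qquad s_j=T_j\Big(\frac e{F_{tot}}\Big)^js_0\quad(j<n),\qquad s_n=\frac w\ell .$$

Consequently,

$$J_n=\phi_nes_{n-1}-\tilde\phi_nF_{tot}s_n=\tilde\phi_nF_{tot}M_1\Big(\frac{T_n\rho^n}{F_{tot}^n}\,g(x)-\frac{\sigma-x}{\ell}\Big).$$

Put $\gamma=1/(\tilde\phi_nF_{tot})$, use the time $\tau=\nu t/\gamma$, and multiply $\rho$ by $T_n^{1/n}/F_{tot}$. Then $\dot w=\nu J_n$ becomes (5).

In the upper layer we have $e=E_{tot}$, $f=F_{tot}$, $s_j=\bar s_j=:r_j$ for $j<m$, and $s_m$ is the free kinase of the middle layer. Each $p_j$ and $q_j$ satisfies a stable scalar linear equation. We multiply the $r_j$ by the same factor as $\rho$. The pool equations then become (7), with $\mathcal E=\gamma E_{tot}$ and $\mathcal F=\gamma F_{tot}$. The three total amounts of this layer realize any positive $\mathcal E,\mathcal F,R$.

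In the order lower, middle, upper, the whole Jacobian in $y$ is block triangular, and hence Hurwitz. All scaled concentrations are positive at the equilibria we found. In case (a), Lemma 2.1(iii) now completes the proof.

*Step 5: The load equation in case (b).* By (9), the pools of the lower layer satisfy

$$c_j'=\gamma(J_j-J_{j+1}),\qquad J_j=\phi_j\frac{wc_{j-1}}{\ell}-\tilde\phi_j\frac{F_{tot}c_j}{\tilde\ell}.$$

Choose $\sum c_j=1/\eta$ and substitute $c_j=\eta^{N-1-j}\hat c_j$. In the coordinates $\hat c_0,\dots,\hat c_{N-1}$, the system is smooth at $\eta=0$. There we have $\hat c_N=1$, $\ell=\hat c_{N-1}/M_N$, $\eta\tilde\ell=1/\tilde M_N$, and

$$\hat c_{j-1}'=\gamma\Big(\tilde\phi_jF_{tot}\tilde M_N\,\hat c_j-\phi_j\frac w\ell\,\hat c_{j-1}\Big)\qquad(1\le j\le N).$$

For $j=N$ this reads $M_N\ell'=\gamma(\tilde k_NF_{tot}-k_Nw)$. This is (6) with

$$\mu=\gamma\phi_NM_1^{\rm mid},\qquad x_0=\sigma-\frac{\tilde k_NF_{tot}}{k_NM_1^{\rm mid}}.$$

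The amount of the middle phosphatase determines $\gamma$ and realizes any $\mu>0$. The amount of the lower phosphatase realizes any $x_0<\sigma$.

The variables $\hat c_{N-2},\dots,\hat c_0$ do not act back on the reduced system. Each satisfies a stable scalar linear equation, driven with a positive coefficient by the previous variable. By Lemma 2.1(ii), the system at $\eta=0$ has a copy of $\Lambda$ on which they are positive. By Lemma 2.1(i), this copy persists for some $\eta>0$. We fix this $\eta$ and apply Lemma 2.1(iii). ∎

**Example 3.2.** For $n=2$, $\sigma=10$, $\rho=6$ and $\ell=1$, Equation (5) is

$$x'=-\frac{(x-1)(x-2)(x-5)}{(1+x)^2},$$

which has sinks at $x=1$ and $x=5$. Suppose that all catalytic and Michaelis–Menten constants of a cascade of type $(2,N)$ equal $1$. Take $(E_{tot},F_{tot},S_{tot})=(6\varepsilon,1,10)$ in the first layer and $(F_{tot},S_{tot})=(20,\varepsilon^{-2})$ in the second. The proof above shows that the cascade is bistable for small $\varepsilon$. Each of its layers is monostationary in isolation, as we verify in the proof of Theorem 3.7.

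### 3.2 Adding Layers

The next lemma is an inheritance result in the spirit of [1, 12]. Those works choose the rate constants of the added reactions, which we are not allowed to do.

**Lemma 3.3.** *Suppose that a cascade has a hyperbolic set $\Lambda$ in some class. Add a layer with arbitrary rate constants below the last layer or above the first one. Then the new cascade has a copy of $\Lambda$ in some class.*

*Proof.* For a new last layer, take $F_{tot}=1$ and $S_{tot}=\varepsilon$. Let $y$ be the vector of its concentrations $s_j,p_j,q_j$ divided by $\varepsilon$, so that the entries of $y$ sum to $1$. The equations of the old layers change by $O(\varepsilon)$.

At $\varepsilon=0$ we have $f=1$, and $y$ satisfies the master equation of an irreducible Markov chain. Its rates depend on the old variables only through $e$. Along $\Lambda$ they are bounded above and away from zero. The entries of the time-one transition matrices therefore have a positive lower bound. Hence these matrices contract differences of probability vectors uniformly, and the bounded solutions are positive. We conclude by Lemma 2.1(ii) and (i).

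For a new first layer with $m$ sites, take $E_{tot}=1$ and $F_{tot}=\varepsilon$, and let $S_{tot}$ be the old total amount of kinase. Scale $f$ by $\varepsilon$, scale $s_j,\bar s_j$ by $\varepsilon^{m-j}$, and scale $p_j,q_j$ by $\varepsilon^{m-j+1}$. The old equations again change by $O(\varepsilon)$.

At $\varepsilon=0$, the concentration $s_m$ is the old free kinase, $e=1$ and $f=1-q_m$. For $j=m,\dots,1$ we obtain

$$\dot q_j=\tilde a_j\big((1-q_m)s_j-\tilde M_jq_j\big),$$
$$\dot s_{j-1}=\tilde k_jq_j-a_js_{j-1}+d_jp_j,\qquad \dot p_j=a_js_{j-1}-(d_j+k_j)p_j .$$

Take the blocks in the order $q_m,(s_{m-1},p_m),q_{m-1},\dots,(s_0,p_1)$. Each is affine in its own variables, uniformly stable, and driven by the earlier ones. The bounded solutions satisfy $0<q_m<1$. They are positive in every later block, because that block is cooperative and irreducible and has a positive input. We apply Lemma 2.1(ii) to each block in turn, and then Lemma 2.1(i). ∎

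### 3.3 A Horseshoe in a Quadratic System

Near a fold of (5), the system (5)–(7) will reduce further to

$$\dot X=-X^2-Y-Z,\qquad \dot Y=bX-cY,\qquad \dot Z=\mu_1(X-\theta).\tag{10}$$

We find a horseshoe by coupling a planar homoclinic loop to a slow variable. This mechanism goes back to Terman's work on bursting [19]. We give a direct proof for (10), and its notation is local to this subsection.

**Lemma 3.4.** *There are $b,c,\mu_1>0$ and $\theta\in\mathbb R$ for which (10) has a horseshoe.*

*Proof. Step 1: Coordinates.* Eliminating $Y$ gives
$$\ddot X+(c+2X)\dot X+cX^2+bX+cZ+\dot Z=0.$$
For small $\delta,\mu>0$ and $\lambda\in(0,1)$, put

$$c=\frac2\delta,\quad b=c^2+2\lambda-1,\quad X_0=-\frac c2-\frac\lambda c,\quad\mu_1=\frac\mu c,\quad\theta=X_0+\frac{\sqrt\mu}c .$$

Let $\xi=c(X-X_0)$ and $z=c^2(Z+X_0^2)+bcX_0$. Then $(\xi,\dot\xi,z)$ are global coordinates. We reverse time, which preserves the existence of a horseshoe, and obtain

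$$\ddot\xi=\xi-\xi^2-z+\delta(\xi-\lambda)\dot\xi+\tfrac\delta2\dot z,\qquad \dot z=\mu^{3/2}-\mu\xi.\tag{11}$$

*Step 2: A homoclinic loop for $\mu=0$.* Now $z$ is a parameter, and we use the Melnikov method as in [10, §§4.5, 7.3]. The energy $H=\frac12\dot\xi^2-\frac12\xi^2+\frac13\xi^3+z\xi$ satisfies $\dot H=\delta(\xi-\lambda)\dot\xi^2$. For $\delta=0$ and small $z$, there is the homoclinic loop

$$\xi(t)=\tfrac12(1-\omega^2)+\tfrac32\omega^2\operatorname{sech}^2(\omega t/2),\qquad\omega=(1-4z)^{1/4}.$$

For small $\delta$, compare the separatrices where they first meet the $\xi$-axis near $\xi=3/2$. The energy of the unstable one minus that of the stable one is $\delta$ times a smooth function of $(z,\lambda,\delta)$. At $\delta=0$ this function equals

$$\mathcal M(z,\lambda)=\int_{\mathbb R}(\xi-\lambda)\dot\xi^2\,dt=\tfrac65\,\omega^5\Big(\tfrac12+\tfrac5{14}\omega^2-\lambda\Big).$$

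At $(z,\lambda)=(0,6/7)$ we have $\mathcal M=0$, $\partial_\lambda\mathcal M\ne0$ and $\partial_z\mathcal M<0$. We can therefore fix a small $\delta>0$ and a value $\lambda$ near $6/7$ such that, for $z=0$, the origin has a homoclinic loop $\Gamma$. As $z$ increases, the unstable separatrix moves to the inside of the stable one with nonzero speed.

The trace at the origin is $-\delta\lambda<0$. Integrating the first equation of (11) along $\Gamma$ shows that

$$I:=\int_\Gamma\xi\,dt=\int_\Gamma\xi^2\,dt>0.$$

*Step 3: The return map.* Regard $\mu$ and $\mu^{3/2}$ as two independent small parameters. Straighten the center-stable and center-unstable manifolds of the origin, keeping $z$ unchanged. This gives local coordinates $(u,s,z)$, of any prescribed finite smoothness in the variables and parameters. In a box $|u|,|s|,|z|\le r$, and for some $\gamma>0$, we have

$$\dot u=\chi_uu,\qquad\dot s=-\chi_ss,\qquad \xi=O(|u|+|s|+|z|+\mu),$$

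with functions $\chi_u,\chi_s$ that satisfy $\frac12\le\chi_u\le2$ and $\chi_s\ge(1+2\gamma)\chi_u$. The last inequality comes from the negative trace. We orient the axes so that $\Gamma$ leaves the box along $u>0$ and returns along $s>0$. The quadrant $u,s>0$ then lies inside the loop.

Let $V$ be a small neighborhood of $(s,z)=(0,0)$ in the face $u=r$. Orbits from $V$ follow $\Gamma$ and reach the face $s=r$ in bounded time. They arrive with $u$-coordinate

$$U=\beta_0z+\beta_1\mu+O(|s|+z^2+\mu^{3/2}),$$

where $\beta_0>0$ by Step 2. We use $s$ and $h=U/(\beta_0I\mu)$ as coordinates on $V$. If $|s|\le\mu^{1+\gamma}$ and $z=O(\mu)$, then

$$h=\frac z{I\mu}+\frac{\beta_1}{\beta_0I}+o(1)\qquad\text{as }\mu\to0.\tag{12}$$

Put $h_0=\exp(-8I/\sqrt\mu)$ and consider the rectangle

$$\mathcal R=\{|s|\le\mu^{1+\gamma},\ h_0\le h\le\tfrac32\}.$$

On $\mathcal R$ we have $z=O(\mu)$. All estimates below are uniform on $\mathcal R$.

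An orbit from $\mathcal R$ enters the box with $u=U=\beta_0I\mu h>0$. Let $T$ be the time it spends there. Since $u$ grows at rate at least $\frac12$, we have $T=O(\mu^{-1/2})$. As $\dot z=O(\mu)$, it follows that $z=O(\sqrt\mu)$ throughout. The orbit therefore leaves through the face $u=r$, and

$$\tfrac12\log(r/U)\le T\le2\log(r/U).\tag{13}$$

At the exit,

$$0<s\le r\,(U/r)^{1+2\gamma}<\mu^{1+\gamma}.\tag{14}$$

At time $t$ after entry we have $|u|+|s|\le r(e^{-t/2}+e^{-(T-t)/2})$. Hence $\int|\xi|\,dt=O(1)$, and (11) improves our bound to $z=O(\mu)$ throughout. In particular, the first return map $\Pi:\mathcal R\to V$ is defined.

We claim that the integral of $\xi$ over one return tends to $I$ as $\mu\to0$. Fix $t_0>0$. The passage outside the box, and the first and last $t_0$ time units inside it, converge to the corresponding pieces of $\Gamma$. The rest of the orbit contributes $O(e^{-t_0/2})+O(\mu T)$. Since $\mu T\to0$ and $t_0$ is arbitrary, the claim follows.

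One return thus changes $z$ by $\mu^{3/2}T-\mu I+o(\mu)$. By (12) and (14),

$$h\circ\Pi=h-1+\frac{\sqrt\mu\,T}{I}+o(1).\tag{15}$$

*Step 4: Symbolic dynamics.* For $h\ge\frac14$, the bound (13) gives $\sqrt\mu\,T\to0$. For $h=h_0$, it gives $\sqrt\mu\,T\ge4I$. Fix $\mu$ so small that (15) yields

$$h\circ\Pi>2\ \text{ on }\{h=h_0\},\qquad h\circ\Pi<0\ \text{ on }\{h=\tfrac14\}\cup\{h=\tfrac12\},\qquad h\circ\Pi>\tfrac13\ \text{ on }\{h=\tfrac32\}.$$

Let $\mathcal R_0=\mathcal R\cap\{h\le\frac14\}$ and $\mathcal R_1=\mathcal R\cap\{h\ge\frac12\}$. In the $h$-direction, $\Pi$ stretches $\mathcal R_0$ across both rectangles and $\mathcal R_1$ across $\mathcal R_0$. In the $s$-direction, it maps strictly inside by (14).

Let $i_1\dots i_q$ be a cyclic word in $\{0,1\}$ without two consecutive ones. Consider the equations $\Pi(y_j)=y_{j+1}$, with indices modulo $q$, on $\prod_j\mathcal R_{i_j}$. Pair the $h$-component of the $j$-th equation with $h(y_j)$, and its $s$-component with $s(y_{j+1})$. Each component has opposite signs on the two corresponding faces. By the Poincaré–Miranda theorem, there is a solution.

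By compactness, every bi-infinite sequence without two consecutive ones is the itinerary of an orbit in $\mathcal R_0\cup\mathcal R_1$. Thus $\Pi$ has a compact invariant set of entropy at least $\log\frac{1+\sqrt5}2$.

The map $\Pi$ is a $C^2$ embedding of a closed disk that contains $\mathcal R$ in its interior. It therefore extends to a $C^2$ diffeomorphism of the sphere. Katok's theorem gives a hyperbolic subshift of positive entropy inside that disk. The orbits of the flow through it form a horseshoe. ∎

### 3.4 Bistability, Oscillations and Horseshoes for All Rate Constants

**Theorem 3.5.** *Consider a cascade of type $(n_1,\dots,n_L)$ with $n_i\ge2$ for some $i<L$. For every vector $\kappa$ of positive rate constants, each of the following occurs in the corresponding class for a nonempty open set of total amounts:*

*(a) two asymptotically stable steady states;*

*(b) a stable limit cycle;*

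*(c) a horseshoe, provided that $n_i\ge2$ for some $i$ with $1<i<L$.*

*Proof.* Take layer $i$ as the middle layer and put $n=n_i$. By Proposition 3.1 and Lemma 3.3, it suffices to find each hyperbolic set in a reduced system, using the upper layer only for (c). Openness then follows from Lemma 2.1(i).

We have

$$g'=\frac{1-(n-1)x}{(1+x)^{n+1}},\qquad g''=\frac{n\big((n-1)x-2\big)}{(1+x)^{n+2}},\qquad g'''=\frac{n(n+1)\big(3-(n-1)x\big)}{(1+x)^{n+3}}.$$

For a point $x_*>1/(n-1)$, write $g_*=g(x_*)$ and $\ell_*=-1/g'(x_*)>0$.

(a) Let $\rho=1$ and $\ell>\ell_*$ be constant, and put $\sigma=x_*+\ell g_*$. The right-hand side of (5) vanishes at $x_*$ with positive derivative. It is positive at $0$ and negative at $\sigma$, so it has further zeros in $(0,x_*)$ and in $(x_*,\sigma)$. Its second derivative has only one positive zero, and this zero is simple. By Rolle's theorem there are at most three positive zeros, counted with multiplicity. The two outer zeros are therefore simple, and they are sinks.

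(b) Let $\rho=1$ be constant, use (6), and take $x_*=2/(n-1)$. For small $\eta>0$, put

$$\frac1{\ell_0}=\frac1{\ell_*}-\eta^2,\qquad\sigma=x_*+\ell_0g_*,\qquad x_0=x_*,\qquad\mu=\eta^4.$$

Substitute $x=x_*+\eta X$ and $\ell=\ell_0+\eta^3Z$, and use the time $\eta^2\tau$. Since $g''(x_*)=0$, we get

$$\dot X=X-\tfrac16g'''(x_*)X^3-\frac{g_*}{\ell_*}Z+O(\eta),\qquad\dot Z=X.$$

Here $g'''(x_*)>0$. At $\eta=0$ this is a rescaled van der Pol equation, which has an attracting hyperbolic limit cycle [17]. By Lemma 2.1(i), the cycle persists for small $\eta$. It lies in the region $0<x<\sigma$, $\ell>0$.

(c) Use (6) and (7), and take $x_*=3/(n-1)$ and $\sigma=x_*+\ell_*g_*$. Given $\hat{\mathcal E},\hat{\mathcal F},\hat\mu>0$ and $\hat\theta\in\mathbb R$, put

$$\mathcal E=\eta\hat{\mathcal E},\qquad\mathcal F=\eta^2\hat{\mathcal F},\qquad\mu=\eta^2\hat\mu,\qquad x_0=x_*+\eta\hat\theta .$$

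Define $r_m^*=1/(1+x_*)$ and $r_{j-1}^*=\tilde\phi_j\mathcal Fr_j^*/(\phi_j\mathcal E)$. Then $r^*_j$ is a positive constant times $\eta^{m-j}$. Choose $R=1+\sum_{j<m}r_j^*$ and substitute

$$x=x_*+\eta X,\qquad\ell=\ell_*+\eta^2Z,\qquad r_j=r_j^*-\eta^{m-j+1}Y_j\quad(j<m).$$

Write $Y_m:=X/(1+x_*)^2$. Then $\rho=1+\eta^2Y_{m-1}+O(\eta^3)$ and $r_m=r_m^*-\eta Y_m+O(\eta^2)$. It follows that

$$I_j=\eta^{m-j+3}\big(\tilde\phi_j\hat{\mathcal F}Y_j-\phi_j\hat{\mathcal E}Y_{j-1}+O(\eta)\big).$$

In the time $\eta\tau$ the system is smooth in $\eta$, and at $\eta=0$ it is

$$\begin{aligned}\dot X&=-\tfrac12g''(x_*)X^2-ng_*Y_{m-1}-\frac{g_*}{\ell_*}Z,\\ \dot Y_{j-1}&=\tilde\phi_j\hat{\mathcal F}Y_j-\phi_j\hat{\mathcal E}Y_{j-1}\qquad(1\le j\le m),\\ \dot Z&=\hat\mu(X-\hat\theta).\end{aligned}$$

The equations for $X,Y_{m-1},Z$ form a closed system. Since $g''(x_*)>0$, multiplying these three variables by positive constants turns it into (10). The free parameters $\hat{\mathcal F},\hat{\mathcal E},\hat\mu,\hat\theta$ realize any $b,c,\mu_1>0$ and any $\theta$. We choose them according to Lemma 3.4.

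The horseshoe extends to $Y_{m-2},\dots,Y_0$ by Lemma 2.1(ii), and it persists for small $\eta$ by Lemma 2.1(i). It remains bounded as $\eta\to0$. For small $\eta$ we therefore have $x_0<\sigma$, and the horseshoe lies in the region $0<x<\sigma$, $\ell,\rho,r_j>0$. ∎

Applying the theorem to the type $(1,2,2)$ with $i=2$ gives the result announced in the introduction.

**Corollary 3.6.** *For every choice of its 30 positive rate constants, the mass-action MAPK cascade has a class with two asymptotically stable steady states, a class with a stable limit cycle, and a class with a horseshoe. In particular, its region of monostationarity is empty.*

### 3.5 The Region of Monostationarity of the Remaining Cascades

It remains to treat cascades in which only the last layer may have several sites. One might expect their region of monostationarity to be that of the last layer. In fact one more condition is needed, namely

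$$B(u)\ge0\qquad\text{for all }u>0.\tag{C2}$$

**Theorem 3.7.** *Consider a cascade of type $(n_1,\dots,n_L)$ with $L\ge2$.*

*(a) If $n_i\ge2$ for some $i<L$, then its region of monostationarity is empty.*

*(b) If $n_1=\dots=n_{L-1}=1$, then its region of monostationarity consists exactly of those $\kappa$ whose last layer satisfies (C1) and (C2). This region is nonempty.*

*Proof.* Part (a) follows from Theorem 3.5. For (b), a *pair* will mean two distinct positive steady states whose total amounts agree, except possibly for $E_{tot}$. We write $\Delta$ for the difference of a quantity between the two states, and $e$ for the free kinase of the first layer. A pair is *increasing* if $\Delta e\,\Delta E_{tot}>0$ and *decreasing* if $\Delta e\,\Delta E_{tot}<0$. If all pairs are increasing, then no class contains two steady states.

*The last layer alone.* Wherever $D\ne0$, Cramer's rule gives $\partial e/\partial E_{tot}=D^\circ/D$. If (C1) and (C2) hold, then $D,D^\circ>0$ by (4), and $\Phi$ is a diffeomorphism. Hence all pairs are increasing.

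If one of the conditions fails, we find a point with $DD^\circ<0$, and thus a decreasing pair. Note that $D-D^\circ=S\big(A+(S+f)W\big)$. There are three cases.

1. Suppose that $W(u)<0$ for some $u$. Take $f$ and $e=uf$ so large that $A+fW<0$ and $B+eW<0$. Then $D<D^\circ$, and $D^\circ$ is a decreasing affine function of $S$ with a positive zero. Just below this zero we have $D<0<D^\circ$.
2. Suppose that $W\ge0$ everywhere and $B(u)<0$ for some $u$. Then $A\beta=W+\alpha\beta-B\alpha>0$, so $D>D^\circ$. Take $e=uf$ so small that $B+eW<0$. Just above the zero of $D^\circ$ we have $D^\circ<0<D$.
3. Suppose that $W\ge0$ and $B\ge0$ everywhere. Then $D^\circ>0$. Since (C1) must fail, $D<0$ somewhere by Lemma 2.2.

*Adding a one-site layer on top.* We use the recursive description of steady states from [8]. Consider a positive steady state of the old cascade, with free kinase $s_1$ and total kinase $w$. Given $F_{tot}$ and $S_{tot}$ for the new layer, it extends in at most one way, namely by

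$$q_1=\frac{F_{tot}s_1}{\tilde M_1+s_1},\quad p_1=\frac{\tilde k_1q_1}{k_1},\quad s_0=S_{tot}-w-p_1-q_1,\quad e=\frac{M_1p_1}{s_0},\quad E_{tot}=e+p_1 .$$

This is a positive steady state exactly when $s_0>0$, and every positive steady state of the new cascade arises in this way.

Assume that all old pairs are increasing. A new pair restricts to an old pair, which we order so that $\Delta s_1>0$ and $\Delta w>0$. Then $\Delta q_1>0$, $\Delta p_1>0$ and $\Delta s_0<0$. Hence $\Delta e>0$ and $\Delta E_{tot}>0$, so all new pairs are increasing.

Assume instead that there is an old pair with $\Delta s_1>0>\Delta w$. Then $\Delta p_1>0$, and we can choose $F_{tot}$ so small that $\Delta s_0>0$. Both states extend when $S_{tot}$ lies in an interval $(S_*,\infty)$. As $S_{tot}\downarrow S_*$, only the second state has $s_0\to0$, so $\Delta e\to-\infty$. As $S_{tot}\to\infty$, we have $\Delta e\to0$. Thus $\Delta e$ takes every negative value, while $\Delta p_1$ stays fixed. The value $\Delta e=-\Delta p_1$ gives $\Delta E_{tot}=0$, which is multistationarity. The value $\Delta e=-\Delta p_1/2$ gives a new decreasing pair. Induction on $L$ proves the characterization.

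*The region is nonempty.* Let all $k_j,\tilde k_j,M_j,\tilde M_j$ of the last layer equal $1$, and put $P=1+u+\dots+u^{n_L}$. Then $u\alpha=\beta=1-1/P$ is increasing and $\beta/u=1-u^{n_L}/P$ is decreasing. Hence $W=0$ and $A,B\ge0$, so (C1) and (C2) hold. ∎

For $n_L=1$ both conditions always hold, which recovers the uniqueness theorem of [8]. For $n_L=2$ the new condition is a single inequality.

**Example 3.8.** Let $n_L=2$. In the notation of [3, 6], the constants of the last layer are

$$(M_1,\tilde M_1,M_2,\tilde M_2)=(K_1,K_2,K_3,K_4),\qquad(k_1,\tilde k_1,k_2,\tilde k_2)=(\kappa_3,\kappa_6,\kappa_9,\kappa_{12}).$$

With $b_j=T_j/\tilde M_j$, the derivative of $\beta/u$ has the sign of $b_2-b_1T_1-2b_1T_2u-b_2T_2u^2$. Condition (C2) is therefore equivalent to $b_2\le b_1T_1$, that is, to

$$K_1\kappa_6\kappa_9\le K_3\kappa_3\kappa_{12}.\tag{16}$$

Every certificate of monostationarity in [3, 4, 6], combined with (16), is thus a certificate for all cascades of type $(1,\dots,1,2)$. If (16) fails, these cascades enable multistationarity even when their last layer does not.

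## 4 Conclusion

We determined the region of monostationarity for all linear cascades of the cycles (1) with distinct phosphatases. Whether a certificate for an isolated multisite cycle remains meaningful depends on the position of the cycle. In the last layer, below one-site layers, it needs only the additional condition (C2). In any other position, no condition on the rate constants can exclude bistability or stable oscillations. For the MAPK cascade, no such condition can exclude horseshoes either, so a certificate against any of these behaviors must involve the total amounts.

Our proofs use total amounts that are widely separated in size, and they give no bound on the separation that is needed. They also do not show that the chaotic dynamics is attracting. A natural next step is to determine the region of monostationarity when the total amounts are confined to a physiological range. Circuit covers adapted to such constraints may be a suitable tool for this.
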